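\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb F_2}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\ensuremath{\mathit{OPT}}}
\newcommand{\MVC}{\ensuremath{\mathit{MVC}}}
\newcommand{\MaxIS}{\ensuremath{\mathit{MaxIS}}}
\newcommand{\MDS}{\ensuremath{\mathit{MDS}}}
\newcommand{\MEDS}{\ensuremath{\mathit{MEDS}}}
\newcommand{\MFVS}{\ensuremath{\mathit{MFVS}}}
\newcommand{\MFES}{\ensuremath{\mathit{MFES}}}
\newcommand{\MaxM}{\ensuremath{\mathit{MaxM}}}
\newcommand{\MaxCut}{\ensuremath{\mathit{Max\text{-}Cut}}}
\newcommand{\MaxDiCut}{\ensuremath{\mathit{Max\text{-}DiCut}}}
\newcommand{\PV}{\mathcal P_V}
\newcommand{\PE}{\mathcal P_E}

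\title{Universal Lower Bounds for Distributed $(1+\eps)$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Basat, Kawarabayashi and Schwartzman showed that $(1+\eps)$-approximating a range of graph problems takes $\Omega(\eps^{-1})$ LOCAL rounds. For four of the problems, the bound has since been raised to $\Omega(\eps^{-1}\log n)$. These bounds come from specially chosen topologies. In this work, we prove a lower bound for every topology.

Given any connected graph $G$, we replace its vertices by gadgets. On the resulting network, a $T$-round $(1+\eps)$-approximation is possible only if $G$ splits into clusters of weak diameter $2T+2$ after an $O(\eps)$ fraction of it is deleted. This holds for Vertex Cover, Independent Set, Dominating Set, Edge Dominating Set, Max-Cut and Max-DiCut, for any positive success probability (the gadgets grow as it shrinks), and for quantum algorithms. Clustering algorithms that know $G$ and share randomness match the bound up to constant factors in $T$ and $\eps$. They do so for every $G$ for Independent Set and the two cut problems, and for bounded-degree $G$ for the other three.

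Our construction also strengthens the worst-case bound. For small $\eps$ and success probability $p$ with $\ln(e/p)\le c\eps n$, all six problems need $\Omega\big(\eps^{-1}\log(\eps n/\ln(e/p))\big)$ rounds on bounded-degree graphs. For Maximum Matching we do not improve the number of rounds; we only extend the $\Omega(\eps^{-1})$ bound to this range of $p$.
\end{abstract}

\section{Introduction}
We study how many rounds a network needs to compute a $(1+\eps)$-approximation to a graph optimization problem, and how this number depends on the shape of the network. The standard method is to cut the network into clusters of small diameter and to solve each cluster optimally. We show that, for six classical problems, a topology supports fast approximation only if such clusters exist.

\subsection{Motivation}
In the LOCAL model, the nodes of an $n$-node graph exchange unbounded messages with their neighbors in synchronous rounds. The main theorem of Ben-Basat, Kawarabayashi and Schwartzman~\cite{BKS} gives an $\Omega(\eps^{-1})$ lower bound for $(1+\eps)$-approximation in this model, for $\eps=\Omega(1/n)$ and failure probability below $1/2-e^{-\Omega(\eps n)}$. It covers Minimum Vertex Cover (\MVC), Maximum Independent Set (\MaxIS), Minimum Dominating Set (\MDS), Minimum Edge Dominating Set (\MEDS), Maximum Matching (\MaxM), \MaxCut, \MaxDiCut{} and feedback set problems (\MFVS, \MFES). Its hard instances consist of long paths. Subdivided graphs of high girth give the larger bound $\Omega(\eps^{-1}\log n)$ for \MVC, \MaxIS, \MDS{} and \MaxCut~\cite{FFK,CL}, and this is optimal in the worst case.

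These results leave open what happens on other topologies. Clustering may need diameter $\eps^{-1}$ on one network and $\eps^{-1}\log n$ on another, and it can take values in between. Is there a topology that is hard to cluster, but on which some other method approximates quickly? For \MaxM{} there is: on bounded-degree expanders and for constant $\eps$, a constant number of rounds suffices~\cite{BCGS}. We show that \MaxM{} is the only such problem in the list above.

\subsection{Our results}
We describe a topology by a connected graph $G=(V,E)$, the \emph{skeleton}. A \emph{network over $G$} is a graph $H$ whose nodes are partitioned into \emph{fibers} $F_v$, $v\in V$, such that every edge of $H$ lies inside a fiber or joins the fibers of two adjacent vertices. We split the problems into two groups,
\[
\PV=\{\MVC,\MaxIS,\MDS,\MEDS,\MFVS,\MFES\},\qquad \PE=\{\MaxCut,\MaxDiCut\}.
\]
The two feedback problems are already known to be global~\cite{BKS}, and we include them only because the proofs cover them.

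Let $X\in\{V,E\}$, and let $w$ assign positive integer weights to $X$. We define $D_X(G,w,\eps)$ as the least $D$ for which there is a set $S\subseteq X$ with $w(S)\le\eps\, w(X)$, such that any two vertices in the same component of $G-S$ are at distance at most $D$ in $G$. We write $D_X(G,\eps)=\max_w D_X(G,w,\eps)$.

\subsubsection{Lower bounds}
We state lower bounds in terms of \emph{locality} (Section~\ref{sec:prelims}). A $T$-round algorithm has locality $T$, even if it uses shared randomness or entanglement. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G=(V,E)$ be a connected graph with at least two vertices, let $X\in\{V,E\}$ and $P\in\mathcal P_X$, let $w$ assign positive integer weights to $X$, and let $p\in(0,1]$. There is a connected network $H$ over $G$, of size polynomial in $w(X)/p$, such that for every $\eps>0$, any algorithm that returns a $(1+\eps)$-approximation for $P$ on $H$ with probability at least $p$, under every assignment of identifiers, has locality at least
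\[
\tfrac12 D_X(G,w,C\eps)-1 .
\]
\end{theorem}

The network $H$ is one fixed graph, which the algorithm may know, and only the identifiers vary. Its distances are those of $G$, up to a constant factor and an additive constant. Its fibers grow with $|V|$, but this can be avoided for classical algorithms with a guarantee in expectation.

\begin{theorem}\label{thm:small}
There are constants $C',\eps_0>0$ with the following property. Let $G$ be a connected graph of maximum degree $\Delta\ge1$, let $P\in\PV\cup\PE$, and let $m\ge1$ be an integer. There is a network $H$ over $G$ with fibers of size $(2^m\Delta)^{O(1)}$ such that the following holds for $\eps\in(0,\eps_0]$. If a classical $T$-round algorithm, possibly with shared randomness, always returns a feasible solution for $P$ on $H$ and has expected relative error at most $\eps$ under every assignment of identifiers, then
\[
D_E\Big(G,\mathbf 1,\;C'\eps\Big(1+\frac{\log(1/\eps)}{m}\Big)\Big)\le 2T+2 .
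\]
\end{theorem}

Here $\mathbf 1$ denotes unit weights. Thus fibers of size $(\Delta/\eps)^{O(1)}$ lose only a constant factor in $\eps$, and fibers of size $\Delta^{O(1)}$ lose a factor $O(\log(1/\eps))$.

Applying the construction to a chain of expanders, we strengthen the theorem of~\cite{BKS} in its original worst-case form.

\begin{theorem}\label{thm:worst}
There are constants $c,\eps_0,\Delta_0>0$ with the following property. Let $\eps\in(0,\eps_0]$ and $p\in(0,1]$, and suppose that $\lambda:=\ln(e/p)\le c\eps n$. Consider an algorithm that returns a $(1+\eps)$-approximation for $P$ with probability at least $p$ on all connected graphs with at most $n$ nodes and maximum degree at most $\Delta_0$.
\begin{enumerate}
\item If $P\in\PV\cup\PE$, its locality is at least $c\,\eps^{-1}\log(\eps n/\lambda)$.
\item If $P=\MaxM$, its locality is at least $c\,\eps^{-1}$.
\end{enumerate}
\end{theorem}

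The first bound interpolates between $\Omega(\eps^{-1}\log n)$ for $\eps\ge n^{-1+\Omega(1)}$ and $\Omega(n)$ for $\eps=\Theta(1/n)$. It keeps its order for success probabilities as small as $\exp(-(\eps n)^{0.99})$. For \MEDS, we know of no earlier bound in which $\eps^{-1}$ multiplies a growing function of $n$. For \MaxM, only the range of $p$ is improved.

\paragraph{Technique.} We build $H$ so that the group $\F^m$ acts on it by automorphisms that preserve the fibers. A near-optimal solution has to break this symmetry. It selects a group element in each fiber, and most adjacent fibers select the same one. If we permute the identifiers of each fiber by a random group element, the selections of distant fibers become independent. For large $m$ they are then all different, so the regions of equal selection form the desired clustering. The obstacle is that nodes output single bits, while a disagreement in any of the $m$ bits must cost a constant fraction of the local objective value. We overcome it by building a linearity test into every fiber.

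\subsubsection{Upper bounds}
The standard clustering algorithm shows that Theorem~\ref{thm:main} is tight. In the next theorem, each vertex of $G$ acts for its fiber, the graph $G$ is known, and the vertices share randomness.

\begin{theorem}\label{thm:upper}
Let $G$ be a connected graph of maximum degree $\Delta\ge 1$, and let $\eps\in(0,1]$. In this setting, on every network over $G$, a $(1+\eps)$-approximation can be computed with probability at least $2/3$
\begin{enumerate}
\item in $D_V(G,\eps/6)$ rounds for \MaxIS;
\item in $D_E(G,\eps/6)$ rounds for \MaxCut{} and \MaxDiCut;
\item in $D_V(G,\eps/(6\Delta^4))+O(1)$ rounds for \MVC, \MDS{} and \MEDS.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} also holds in this setting. The two theorems therefore determine the complexity up to constant factors in $T$ and $\eps$ and an additive constant. This holds on every skeleton in the first two cases, and on every bounded-degree skeleton in the third. Table~\ref{tbl} gives a summary.

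\paragraph{Applications to tori.} The two parameters can be far apart. Over a large $d$-dimensional torus with diagonal edges, \MaxIS{} needs $\Omega(d/\eps)$ rounds for small $\eps$, while \MaxCut{} needs only $O(\sqrt d/\eps)$ in the setting above (Corollary~\ref{cor:tori}). The worst-case bounds do not distinguish these problems.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Problem & Earlier bound & Theorem~\ref{thm:worst} & Theorem~\ref{thm:main} & Matched for\\
\hline\hline
\MaxIS & $\eps^{-1}\log n$ & $\eps^{-1}\log(\eps n/\lambda)$ & $D_V(G,C\eps)$ & every $G$\\
\MVC, \MDS & $\eps^{-1}\log n$ & $\eps^{-1}\log(\eps n/\lambda)$ & $D_V(G,C\eps)$ & bounded degree\\
\MEDS & $\eps^{-1}$ & $\eps^{-1}\log(\eps n/\lambda)$ & $D_V(G,C\eps)$ & bounded degree\\
\MaxCut, \MaxDiCut & $\eps^{-1}\log n$ & $\eps^{-1}\log(\eps n/\lambda)$ & $D_E(G,C\eps)$ & every $G$\\
\hline
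\end{tabular}
\caption{Lower bounds up to constants, with $\lambda=\ln(e/p)$. The earlier bounds are from~\cite{BKS,CL}; the one for \MaxDiCut{} follows from that for \MaxCut. The last column refers to Theorem~\ref{thm:upper}.}
\label{tbl}
\end{table}

\subsection{Related work}
\paragraph{Distributed approximation.}
Logarithmic lower bounds for small constant $\eps$ are due to G\"o\"os and Suomela for bipartite \MVC~\cite{GS} and to Bodlaender et al.\ for \MaxIS~\cite{BHKK}. Faour, Fuchs and Kuhn~\cite{FFK} gained the factor $\eps^{-1}$ for \MVC{} by subdividing edges. Chang and Li~\cite{CL} proved $\Omega(\eps^{-1}\log n)$ for four problems, for algorithms with a guarantee in expectation, and gave nearly matching high-probability algorithms. Our proof of Theorem~\ref{thm:worst} reuses subdivision, and the idea from~\cite{GS} of playing expansion against the independence of distant outputs. Fleming and Yoshida~\cite{FY} used PCP constructions to obtain $\Omega(\log n)$ non-signaling lower bounds for constant $\eps$. For approximate matching, see the $\Omega(\sqrt{\log n/\log\log n})$ bound of~\cite{KMW} and the algorithms of~\cite{BCGS,DP}.

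\paragraph{Bounds for every topology.}
Haeupler, Wajc and Zuzic~\cite{HWZ} proved universal optimality results for global problems in CONGEST with a known topology. The closest work to ours concerns coordination games. Hutchcroft, Rospuskova and Tamuz~\cite{HRT} showed that if neighbors can mostly agree on an unbiased bit by local communication, then the network has a low-diameter decomposition. Peretz and Kraizberg~\cite{PK} reduced the loss in this implication to a logarithmic factor by an entropy argument. The proof of Theorem~\ref{thm:small} is their argument, applied to a larger alphabet. What we add is a reduction from agreement on long labels to each of the graph problems, with only constant loss. It gives the lossless Theorem~\ref{thm:main}, including its vertex version and its validity for non-signaling algorithms.

\paragraph{Gadgets.}
Our gadgets adapt standard tools: the conflict graph of~\cite{FGLSS}, the linearity test of~\cite{BLR}, and the parity gadgets for cuts of~\cite{TSSW}. Twisting the connections between symmetric gadgets goes back to Cai, F\"urer and Immerman~\cite{CFI}. Khoury and Schild~\cite{KS} recently placed large gadgets on a high-girth skeleton to bound the complexity of maximal independent set.

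\section{Preliminaries}\label{sec:prelims}
We use the standard definitions of the problems. The inputs of \MaxDiCut{} and \MFES{} are directed, and communication ignores directions. A node outputs whether it is in the solution, on which side of the cut it lies, or which of its edges are in the solution. A feasible solution of value $z$ has \emph{error} $|z-\OPT|/\OPT$, so a $(1+\eps)$-approximation has error at most $\eps$. Logarithms are base $2$. We write $B(v,t)$ for the ball of radius $t$ around $v$ in $G$.

Nodes have distinct identifiers from a polynomial range, and ports are ordered by identifier. The \emph{radius-$T$ view} of a set of nodes lists the identifiers of all nodes within distance $T$ of the set, together with their incident edges, given as pairs of identifiers. An algorithm has \emph{locality} $T$ if, for every set of nodes, the joint distribution of their outputs is determined by the radius-$T$ view of the set. This is the non-signaling condition, which every $T$-round classical or quantum algorithm satisfies~\cite{GKM}.

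For a network over $G$, the \emph{input} of $v\in V$ consists of the identifiers in $F_v$, the edges that touch $F_v$, and the fibers of their endpoints. The \emph{output} of $v$ consists of the outputs of the nodes of $F_v$. An algorithm has \emph{locality $T$ over $G$} if, for every $U\subseteq V$, the joint distribution of the outputs of $U$ is determined by the inputs of the vertices within distance $T$ of $U$. These inputs determine the radius-$T$ view of the fibers of $U$. Hence locality $T$ implies locality $T$ over $G$. We prove Theorems~\ref{thm:main} and~\ref{thm:small} for algorithms over $G$.

We use three known facts.

\begin{fact}[\cite{BLR,BCHKS}]\label{fact:blr}
If $y:\F^m\to\F$ satisfies $y(\alpha)+y(\beta)=y(\alpha+\beta)$ for at least a $1-\delta$ fraction of the pairs $(\alpha,\beta)$, then $y$ differs from some linear function on at most a $\delta$ fraction of $\F^m$.
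\end{fact}

\begin{fact}[\cite{KT}]\label{fact:coupling}
Given distributions $(a_v)_{v\in V}$ on a finite set, one can jointly sample $c_v\sim a_v$ so that $\Pr[c_u\ne c_v]\le 2\,d_{TV}(a_u,a_v)$ for all $u,v$. Here $d_{TV}$ is the total variation distance.
\end{fact}

\begin{fact}[\cite{Bol}]\label{fact:exp}
There is $h>0$ such that, for every even $k\ge4$, some cubic graph on $k$ vertices has at least $h|A|$ edges leaving every set $A$ of at most $k/2$ vertices.
\end{fact}

\section{Lower Bounds}
We first describe the random identifiers, then construct the networks, and finally prove the three lower bounds. Throughout, we fix an ordering of $V$ and let $\Gamma=\F^m$. We identify $s\in\Gamma$ with the linear function $s(\alpha)=\langle s,\alpha\rangle$ on $\F^m$.

\subsection{Basic Construction}
A network $H$ over $G$ is \emph{symmetric} if $\Gamma$ acts on it by automorphisms that map each fiber to itself. Fix identifiers for such a network. For $\sigma\in\Gamma^V$, let $H^\sigma$ be the graph on the same nodes and identifiers in which $x\in F_u$ and $y\in F_v$ are adjacent exactly when $\sigma_u x$ and $\sigma_v y$ are adjacent in $H$. Arcs are treated in the same way. This graph has two useful properties.
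\begin{itemize}
\item The map that applies $\sigma_v$ to each $F_v$ is an isomorphism from $H^\sigma$ to $H$. So $H^\sigma$ is just $H$ with other identifiers.
\item Nodes $x\in F_u$ and $y\in F_v$ are adjacent in $H^\sigma$ exactly when $x$ and $(\sigma_u+\sigma_v)y$ are adjacent in $H$. So the edges inside fibers do not change, and the input of $v$ depends only on the sums $\sigma_u+\sigma_v$ over its neighbors $u$.
\end{itemize}
A \emph{decoder} is a fixed rule that maps the output of each $v\in V$ to an element $g_v\in\Gamma$. Given a decoder, the \emph{label} of $v$ is
\[
f_v=g_v+\sigma_v .
\]

\begin{lemma}\label{lem:indep}
Choose $\sigma$ uniformly, and run an algorithm of locality $T$ over $G$ on $H^\sigma$. If the vertices of $U\subseteq V$ have pairwise distances greater than $2T+2$, then the labels $(f_u)_{u\in U}$ are independent and uniform in $\Gamma$.
\end{lemma}
\begin{proof}
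The balls $B(u,T+1)$, $u\in U$, are disjoint. Fix $t\in\Gamma^U$, and obtain $\sigma'$ from $\sigma$ by adding $t_u$ on all of $B(u,T+1)$, for each $u\in U$. A vertex of $B(u,T)$ is shifted by the same amount as its neighbors, so its input does not change. Therefore $(g_u)_{u\in U}$ has the same distribution on $H^\sigma$ and on $H^{\sigma'}$. Since $\sigma'$ is also uniform, $(f_u)_{u\in U}$ and $(f_u+t_u)_{u\in U}$ have the same distribution. This holds for every $t$, so the distribution is uniform.
\end{proof}

It remains to construct networks on which a good solution forces most adjacent labels to agree.

\subsection{Lower bounds for covering and packing problems}
Let $w$ be a weight function on $V$. The fiber $F_v$ has one \emph{block} for each $j\in\{1,\dots,w(v)\}$ and each pair $\alpha,\beta\in\F^m$. The total number of blocks is $b=4^m w(V)$. Let $W$ be the span of $\alpha$ and $\beta$. The block has six nodes.
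\begin{itemize}
\item Four \emph{choice nodes} $(\mu,i)$, where $\mu:W\to\F$ is linear and $1\le i\le 4/|W|$. They form a clique.
\item An \emph{apex}, adjacent to the four choice nodes.
\item A \emph{leaf}, adjacent only to the apex.
\end{itemize}
Between blocks that lie in the same fiber or in adjacent fibers, we add two kinds of edges. We join their apexes, and we join two choice nodes whenever their functions disagree on a vector that belongs to both domains. Call this network $H$.

An element $s\in\Gamma$ maps $(\mu,i)$ to $(\mu+s|_W,i)$ and fixes apexes and leaves. This action preserves disagreement, so $H$ is symmetric.

An independent set contains at most two nodes of a block, and at most one if it contains no choice node of the block. Taking the leaf and the choice node $(0,1)$ of every block gives an independent set of size $2b$. Hence the maximum independent set has size $2b$, and the minimum vertex cover has size $4b$.

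\begin{lemma}\label{lem:vc}
There is a decoder with the following property. For every $\sigma$ and every vertex cover of $H^\sigma$ with error $\eta$, there is $S\subseteq V$ with $w(S)\le32\eta\, w(V)$ such that $f_u=f_v$ for every edge $uv$ of $G-S$.
\end{lemma}
\begin{proof}
Let $I$ be the complement of the output. Set $y_v(\alpha)=\mu(\alpha)$ if $I\cap F_v$ has a choice node whose function $\mu$ is defined at $\alpha$, using the first such node. Otherwise set $y_v(\alpha)=0$. Let $g_v$ be a linear function nearest to $y_v$, with ties broken by a fixed rule.

Suppose that the output is a cover with error $\eta$. Then $I$ is independent and $|I|=2b-4\eta b$. Call a block \emph{missed} if $I$ has none of its choice nodes. At most $4\eta b$ blocks are missed. If $\delta_v$ is the fraction of missed blocks in $F_v$, then $\sum_v w(v)\delta_v\le4\eta\, w(V)$. So the set $S=\{v:\delta_v\ge1/8\}$ has weight at most $32\eta\, w(V)$.

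The choice nodes in $I\cap F_v$ agree wherever their domains meet. Thus $y_v$ is linear on the span of every pair $(\alpha,\beta)$ that has a block in $F_v$ which is not missed. By Fact~\ref{fact:blr}, $g_v$ differs from $y_v$ on at most a $\delta_v$ fraction of the vectors. Also, at least a $1-\delta_v$ fraction of the vectors $\alpha$ lie in the domain of a choice node of $I\cap F_v$.

Now let $uv$ be an edge of $G-S$. If $\alpha$ lies in such a domain for both $u$ and $v$, then independence in $H^\sigma$ gives
\[
y_u(\alpha)+\sigma_u(\alpha)=y_v(\alpha)+\sigma_v(\alpha).
\]
It follows that the linear functions $f_u$ and $f_v$ agree on at least a $1-2\delta_u-2\delta_v>1/2$ fraction of the vectors. Hence they are equal.
\end{proof}

We now transfer the lemma to the other problems of $\PV$. The reductions for the two feedback problems are those used in~\cite{BKS}.

\begin{lemma}\label{lem:red}
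For each $P\in\PV$ there is a network $H_P$ over $G$ such that an algorithm for $P$ on $H_P$ yields an algorithm for \MVC{} on $H$ with the same locality over $G$. It turns a solution with error $\eta$ into a cover with error at most $\eta$.
\end{lemma}
\begin{proof}
For \MVC, \MaxIS{} and \MEDS{} we take $H_P=H$. The complement of an independent set with error $\eta$ is a cover with error $\eta/2$. The endpoints of an edge dominating set form a cover, so such a set has at least $2b$ edges. The optimal cover described above consists of a $4$-clique in every block, and a perfect matching of these cliques is an edge dominating set with $2b$ edges. Hence taking endpoints does not increase the error.

For \MDS{} and \MFVS, add for each edge $xy$ a new node adjacent to $x$ and $y$. Place it in the earlier of the fibers of $x$ and $y$. A feasible solution meets each of the resulting triangles. Replacing each new node in it by an endpoint in the same fiber gives a cover of $H$. Conversely, a cover of $H$ dominates the new graph, and deleting it leaves a forest. So the optima are equal.

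For \MFES, replace each node $x$ by an arc $(x_{in},x_{out})$ in the same fiber, and each edge $xy$ by the arcs $(x_{out},y_{in})$ and $(y_{out},x_{in})$. Each edge gives a directed $4$-cycle. So the nodes $x$ for which a solution arc leaves $x_{in}$ or $x_{out}$ form a cover of $H$. Conversely, deleting the arcs $(x_{in},x_{out})$ of a cover destroys all directed cycles. Again the optima are equal.

In all cases, we derive the identifiers of new nodes from those of the nodes that define them. Then the input of $v$ in $H_P$ is a function of its input in $H$, and the cover inside $F_v$ is a function of the output of $v$. Locality is therefore preserved.
\end{proof}

\subsection{Lower bounds for \MaxCut{} and \MaxDiCut}
Let $w$ be a weight function on $E$. A \emph{link} between two nodes is a $6$-cycle that has them at opposite positions and has four new inner nodes. For \MaxDiCut{} we orient every link cyclically. A link is \emph{violated} by a cut if its two ends are on the same side. At best, a cut contains four edges of a violated link and six edges of any other link. Our network will be an edge-disjoint union of links. The value of a directed cut is then exactly half the value of the undirected cut, so it suffices to treat \MaxCut.

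The fiber $F_v$ contains a \emph{literal node} $(v,\alpha,t)$ for each $\alpha\in\F^m$ and $t\in\F$. Given a cut, let $y_v(\alpha)\in\F$ be the side of $(v,\alpha,0)$.

For $\alpha,\beta\in\F^m$, put $(\alpha_1,\dots,\alpha_4)=(0,\alpha,\beta,\alpha+\beta)$. An \emph{$(\alpha,\beta)$-test at $v$} lies in $F_v$ and consists of the following $68$ links.
\begin{itemize}
\item For each of the eight vectors $t\in\F^4$ of odd weight, there is a new \emph{hub} node, linked to $(v,\alpha_i,t_i)$ for $i=1,\dots,4$.
\item For each $i$, there are nine links between $(v,\alpha_i,0)$ and $(v,\alpha_i,1)$.
\end{itemize}
The test \emph{passes} if each of these four pairs of literal nodes is split by the cut and $\sum_i y_v(\alpha_i)=0$.

\begin{lemma}\label{lem:test}
If a test passes, then at least $8$ of its links are violated, and its hubs can be placed so that exactly $8$ are. If it does not pass, at least $9$ are violated.
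\end{lemma}
\begin{proof}
A pair that is not split violates nine links. Suppose that all four pairs are split. The ends of the links of hub $t$ are then on the sides $(y_v(\alpha_i)+t_i)_i$. If $\sum_iy_v(\alpha_i)=0$, this vector has weight $1$ or $3$. So each hub violates at least one link, and it can violate exactly one. Otherwise the vector ranges over all vectors of even weight. Six of them have weight $2$, which gives at least $12$ violations.
\end{proof}

For each edge $e=uv$ with $u<v$, each $j\in\{1,\dots,w(e)\}$ and each pair $(\alpha,\beta)$, we create a \emph{block}. It consists of a new $(\alpha,\beta)$-test at $u$, a new $(\alpha,\beta)$-test at $v$, and two \emph{cross links}, which join $(u,\alpha,t)$ to $(v,\alpha,t+1)$ for $t\in\F$. The inner nodes of the cross links belong to $F_u$. There are $b=4^mw(E)$ blocks of $138$ links each. Call this network $H$, and put $H_P=H$ for $P\in\PE$.

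An element $s\in\Gamma$ maps $(v,\alpha,t)$ to $(v,\alpha,t+s(\alpha))$. It maps hub $t$ to hub $(t_i+s(\alpha_i))_i$ of the same test, and this vector has odd weight because $\sum_i\alpha_i=0$. Links move with their ends, and a link whose ends are exchanged is rotated by three steps. Thus $H$ is symmetric.

Every block has at least $16$ violated links. Placing $(v,\alpha,t)$ on side $t$ passes all tests and violates no cross link. Hence the maximum cut has size $(6\cdot138-2\cdot16)b=796b$.

\begin{lemma}\label{lem:cut}
There is a decoder with the following property. For every $\sigma$ and every cut of $H^\sigma$ with error $\eta$, there is $S\subseteq E$ with $w(S)\le2400\eta\, w(E)$ such that $f_u=f_v$ for every edge $uv$ of $G-S$.
\end{lemma}
\begin{proof}
Let $g_v$ be a linear function nearest to $\alpha\mapsto y_v(\alpha)+y_v(0)$, with ties broken by a fixed rule. Call a block \emph{bad} if more than $16$ of its links are violated. A bad block contributes at most $794$ edges to the cut, so at most $398\eta b$ blocks are bad. Let $\delta_e$ be the fraction of bad blocks among those of $e$. The set $S=\{e:\delta_e\ge1/6\}$ has weight at most $6\cdot398\eta\, w(E)$.

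Let $e=uv\notin S$. In a block of $e$ that is not bad, both tests pass and neither cross link is violated. By Fact~\ref{fact:blr}, $g_u$ differs from $y_u+y_u(0)$ on at most a $\delta_e$ fraction of the vectors, and the same holds for $v$.

In $H^\sigma$, a cross link joins $(u,\alpha,0)$ to $(v,\alpha,1+\sigma_u(\alpha)+\sigma_v(\alpha))$. So a block that is not bad also gives $y_u(\alpha)+y_v(\alpha)=\sigma_u(\alpha)+\sigma_v(\alpha)$. This identity holds for at least a $1-\delta_e$ fraction of the vectors $\alpha$. Combining the three statements,
\[
f_u(\alpha)+f_v(\alpha)=y_u(0)+y_v(0)
\]
for at least a $1-3\delta_e>1/2$ fraction of the vectors. A nonzero linear function takes each value exactly half the time. Hence $f_u=f_v$.
\end{proof}

\subsection{Lower bounds for every skeleton}
All the networks $H_P$ are connected, and nodes of $F_u$ and $F_v$ are at distance between $\dist_G(u,v)$ and $O(1+\dist_G(u,v))$. For $\PV$ this follows from the edges between apexes. For $\PE$, every node of $F_v$ is at constant distance from $(v,0,0)$, and cross links connect adjacent fibers. The size of $H_P$ is polynomial in $2^m$ and the total weight.

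From now on $C=2400$. For $P\in\PV$, the labels of an algorithm for $P$ are those of the \MVC{} algorithm given by Lemma~\ref{lem:red}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=\lceil\log(|V|^2/p)\rceil$ and the network $H_P$. Consider an algorithm of locality $T$ that succeeds with probability at least $p$, and choose $\sigma$ uniformly. By Lemma~\ref{lem:indep}, two vertices at distance greater than $2T+2$ have equal labels with probability $2^{-m}$. The probability that this happens for some pair is at most $\binom{|V|}2 2^{-m}<p$.

So there is an outcome in which the algorithm returns a $(1+\eps)$-approximation and no such pair has equal labels. For this outcome, Lemma~\ref{lem:vc} or Lemma~\ref{lem:cut} gives $S\subseteq X$ with $w(S)\le C\eps\, w(X)$ such that the label is constant on each component of $G-S$. Any two vertices of a component are therefore at distance at most $2T+2$. This shows that $D_X(G,w,C\eps)\le2T+2$.
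\end{proof}

For the remaining two theorems we use the \emph{natural weights}: $w(v)=\deg(v)$ for $\PV$, and $w(e)=1$ for $\PE$. The fibers then have size $(2^m\Delta)^{O(1)}$. In the vertex case, at most $w(S)\le64\eta|E|$ edges touch the set $S$ of Lemma~\ref{lem:vc}. So in both cases, a solution with error $\eta$ satisfies
\begin{equation}\label{eq:edges}
|\{uv\in E: f_u\ne f_v\}|\le C\eta|E| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use $H_P$ with the natural weights and a uniform $\sigma$. Fix the random bits of the algorithm so that its error, averaged over $\sigma$, is at most $\eps$. Now $f_v$ is a function of the restriction of $\sigma$ to $B(v,T+1)$, and it is uniform by Lemma~\ref{lem:indep}. For $e=uv$, let $\delta_e=\Pr[f_u\ne f_v]$. By~\eqref{eq:edges}, the average of $\delta_e$ is at most $C\eps$, which we may assume is at most $1/2$.

Write $\mathbf H$ for entropy, $\mathbf I$ for mutual information and $h_2$ for the binary entropy function. Following~\cite{PK}, we divide the entropy of a label among the coordinates of $\sigma$. For $z\in V$, put
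\[
a_v(z)=\tfrac1m\,\mathbf I(f_v;\sigma_z\mid\sigma_{<z}).
\]
The chain rule gives $\sum_z a_v(z)=\mathbf H(f_v)/m=1$. If $z\notin B(v,T+1)$, then $\sigma_z$ is independent of $(f_v,\sigma_{<z})$, so $a_v(z)=0$. For an edge $e=uv$, both $a_u(z)$ and $a_v(z)$ are at most $\frac1m\mathbf I(f_u,f_v;\sigma_z\mid\sigma_{<z})$. Summing over $z$ and using Fano's inequality,
\[
d_{TV}(a_u,a_v)=\sum_z\max\{a_u(z),a_v(z)\}-1\le\frac{\mathbf H(f_u,f_v)}m-1=\frac{\mathbf H(f_v\mid f_u)}m\le\delta_e+\frac{h_2(\delta_e)}m .
\]
Sample $c_v\sim a_v$ as in Fact~\ref{fact:coupling}, and delete the edges $uv$ with $c_u\ne c_v$. Each remaining component lies in a ball of radius $T+1$. By concavity, the expected fraction of deleted edges is at most $2(C\eps+h_2(C\eps)/m)=O(\eps(1+\log(1/\eps)/m))$. Some outcome deletes no more than this.
\end{proof}

\subsection{Worst-case lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:worst}, part 1]
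Let $Y$ be the cubic graph of Fact~\ref{fact:exp} on $k\ge24$ vertices, where $k$ is chosen below. Put
\[
L=\Big\lfloor\frac{h}{250C\eps}\Big\rfloor,\qquad r=\lceil6k\lambda\rceil .
\]
For small $\eps_0$ we have $L\ge4$. Take $r$ copies of $Y$, and replace each edge by a path of length $L$. Fix a vertex of $Y$, and join its consecutive copies by paths of length $kL$. The resulting skeleton $G$ has maximum degree at most $5$ and at most $2.5rkL$ edges. We use $H_P$ with $m=1$ and the natural weights. It is connected, has bounded degree, and has at most $Kk^2\lambda/\eps$ nodes for an absolute constant $K$.

Suppose that the algorithm succeeds. By~\eqref{eq:edges}, at most $hrk/100$ edges of $G$ have different labels at their ends. In copy $j$, let $A_j$ be the set of vertices of $Y$ that have the less frequent of the two labels, with ties broken arbitrarily. By expansion, at least $h|A_j|$ edges of that copy have different labels at their ends. Hence $\sum_j|A_j|\le rk/100$.

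It follows that more than $k/2$ vertices of $Y$ belong to at most $r/10$ of the sets $A_j$. A ball of radius $\rho$ in $Y$ has fewer than $3\cdot2^\rho$ vertices. So two of these vertices are at distance greater than $\log(k/6)$ in $Y$. Their labels agree in at least $4r/5$ copies.

Assume that the locality $T$ satisfies $2T+2\le L\log(k/6)$. Fix two vertices at distance greater than $\log(k/6)$ in $Y$. Their $2r$ copies have pairwise distances greater than $2T+2$ in $G$. By Lemma~\ref{lem:indep} and Hoeffding's inequality, their labels agree in at least $4r/5$ copies with probability at most $e^{-0.18r}\le e^{-k\lambda}$. A union bound over the pairs shows that the success probability is at most
\[
k^2e^{-k\lambda}\le e^{-\lambda}<p ,
\]
a contradiction. Therefore $T>\frac12L\log(k/6)-1\ge\frac14L\log(k/6)$.

Finally, let $k$ be the largest even integer with $Kk^2\lambda\le\eps n$. If $c$ is small enough, the assumption $\lambda\le c\eps n$ gives $k\ge24$ and $\log(k/6)\ge\frac14\log(\eps n/\lambda)$. This proves the bound.
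\end{proof}

For matching we use the path reversal of~\cite{BKS}, with a direct tail bound.

\begin{proof}[Proof of Theorem~\ref{thm:worst}, part 2]
Let $L=\lfloor1/(8\eps)\rfloor-2$ and $r=\lfloor n/(2L+4)\rfloor$. For small $c$ and $\eps_0$ we have $L\ge1/(16\eps)$ and $r\ge3\eps n$. Take a path $q_1,\dots,q_r$. Attach to each $q_i$ a leaf, and also a path $x_0,\dots,x_{2L+1}$ by its end $x_{2L+1}$. This tree has $r(2L+4)\le r/(4\eps)$ nodes and a perfect matching. So a $(1+\eps)$-approximation leaves at most $r/4$ nodes unmatched.

If all nodes of an attached path are matched, then the matching pairs $x_0x_1,x_2x_3,\dots$, and the position of the partner of $x_L$ is forced. Independently for each path, reverse the identifiers on $x_0,\dots,x_{2L}$ with probability $1/2$. For $T<L$, this does not change the radius-$T$ view of the set of all $r$ nodes $x_L$. Their joint output is therefore independent of the reversals.

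Each of these nodes names the forced partner under at most one of the two choices for its path. So the number of nodes $x_L$ that do not name it stochastically dominates a $\mathrm{Bin}(r,1/2)$ variable, and each of them leaves an unmatched node on its path. By Hoeffding's inequality, the success probability is at most $e^{-r/8}$. For small $c$ this is less than $p$. Hence $T\ge L$.
\end{proof}

\section{Upper Bounds}
The algorithms in this section are the usual ones~\cite{BHKK,CL}, run with the best decomposition of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D=D_X(G,\delta)$, and call $S\subseteq X$ \emph{valid} if every component of $G-S$ has diameter at most $D$, measured in $G$. For each positive integer weight function, some valid set has at most a $\delta$ fraction of the weight. There are finitely many valid sets, so by scaling and continuity the same holds for all nonnegative weights. By the minimax theorem, there is a distribution on valid sets with $\Pr[x\in S]\le\delta$ for every $x\in X$. The vertices sample $S$ from it with their shared randomness.

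For \MaxIS, take $X=V$. Each component of $G-S$ collects its inputs in $D$ rounds and chooses a maximum independent set in the union of its fibers. The result is independent. It is at least as large as the part of a fixed optimal solution that lies outside the fibers of $S$. So the expected error is at most $\delta$.

For the cut problems, take $X=E$. Each component chooses an optimal cut of the edges inside the union of its fibers. Compared with a fixed optimal cut, we lose at most its edges that lie over $S$. Again the expected error is at most $\delta$. In both cases, take $\delta=\eps/6$. By Markov's inequality, the error is at most $\eps/2$ with probability at least $2/3$, and the ratio is then at most $1+\eps$.

For \MVC, \MDS{} and \MEDS, take $X=V$. The \emph{clusters} are the components of $G-S$ and the single vertices of $S$. Locate each node of the network at its fiber, and each edge at the fiber of its endpoint with the smaller identifier. Each problem asks for a set of elements that meets a set of requirements, and an element can meet only requirements located within distance $2$ of it. Each cluster chooses a smallest set of elements that meets the requirements located in it. We output the union, which takes $D+O(1)$ rounds.

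An element of a fixed optimal solution, located at $v$, is useful only to the clusters that meet $B(v,2)$. This ball is connected and has at most $\Delta^2+1$ vertices, so it meets only one cluster unless it meets $S$. The expected number of clusters that meet it is therefore at most $1+(\Delta^2+1)\Delta^2\delta\le1+2\Delta^4\delta$. With $\delta=\eps/(6\Delta^4)$, the expected error is at most $\eps/3$, and Markov's inequality completes the proof.
\end{proof}

\section{Applications to Tori}
Let $G_1$ and $G_\infty$ be the graphs on $\mathbb Z_k^d$ in which two vertices are adjacent if they are at distance $1$ in the $\ell_1$ and $\ell_\infty$ metric, respectively. The geometric estimates below are standard. In particular, the decomposition of $G_\infty$ is the one behind the results of Raz~\cite{Raz} and of Alon and Klartag~\cite{AK}.

\begin{corollary}\label{cor:tori}
Let $\eps$ be at most a sufficiently small absolute constant, and let $k\ge d/\eps$. Consider $(1+\eps)$-approximation with success probability $2/3$ on all networks over the given skeleton.
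\begin{enumerate}
\item Over $G_1$, every problem in $\PV\cup\PE$ needs locality $\Omega(d/\eps)$.
\item Over $G_\infty$, every problem in $\PV$ needs locality $\Omega(d/\eps)$.
\item Over $G_\infty$, \MaxCut{} and \MaxDiCut{} can be solved in $O(\sqrt d/\eps)$ rounds in the setting of Theorem~\ref{thm:upper}.
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds we apply Theorem~\ref{thm:main} with unit weights. Suppose that deleting a fraction $\delta=O(\eps)$ leaves components of diameter at most $D$. We must show that $D=\Omega(d/\eps)$, so we may assume $2D+2<k$. We can then regard each component $A$ as a subset of $\mathbb Z^d$ within distance $D$ of one point.

In $G_1$, consider edge deletion. We have $|A|\le2^d\binom{D+d}d\le(2e(D+d)/d)^d$. By the Loomis--Whitney inequality, at least $2d|A|^{1-1/d}$ edges leave $A$. Summing over the components, and using that $G_1$ has $dk^d$ edges, gives $\delta\ge d/(2e(D+d))$. So $D=\Omega(d/\eps)$. Since $G_1$ is regular, at most a $2\delta$ fraction of its edges touch a given $\delta$ fraction of its vertices. The bound for vertex deletion follows.

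In $G_\infty$, consider vertex deletion. The sets $A+(-1,1)^d$ are disjoint in $(\mathbb R/k\mathbb Z)^d$, and $|A|\le(2D+1)^d$. By the Brunn--Minkowski inequality, such a set has volume at least
\[
(|A|^{1/d}+1)^d\ge|A|\Big(1+\frac d{2D+1}\Big).
\]
Summing gives $(1-\delta)(1+d/(2D+1))\le1$, and again $D=\Omega(d/\eps)$.

For the last part, let $\ell=\lceil12\pi\sqrt d/\eps\rceil$. We show that $D_E(G_\infty,\eps/6)\le\ell$, which is trivial if $\ell\ge k$. Otherwise, define $\psi(x)=\prod_i\sqrt{2/\ell}\,\sin(\pi x_i/\ell)$ on $\{1,\dots,\ell-1\}^d$, and $\psi=0$ elsewhere. This is a unit vector. Its inner product with its translate by a vector of $\{-1,0,1\}^d$ is at least $\cos^d(\pi/\ell)$. For adjacent $u,v$, the distributions $a_v(z)=\psi(z-v)^2$ therefore satisfy, by the Cauchy--Schwarz inequality,
\[
d_{TV}(a_u,a_v)\le\sqrt{1-\cos^{2d}(\pi/\ell)}\le\pi\sqrt d/\ell .
\]
Fact~\ref{fact:coupling} gives a random partition into sets of diameter at most $\ell$ that cuts each edge with probability at most $\eps/6$. This bounds $D_E(G_\infty,w,\eps/6)$ for every $w$, and Theorem~\ref{thm:upper} applies.
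\end{proof}

\end{document}
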